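# Sum of Squares Conditions for Robust SOS-Convex Vector Optimization with Shared Uncertainty, and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies SOS-convex vector polynomial optimization problems whose data depend affinely on parameters in compact spectrahedra. Sun, Tan and Teo characterized the robust weakly efficient solutions by a sum of squares condition and linear matrix inequalities (LMIs) when each objective has its own parameter. We allow the objectives to share a further parameter and use set-based robust weak efficiency, which reduces to their notion when nothing is shared. Under a constraint qualification implied by theirs, we prove a necessary and sufficient sum of squares condition. It is a finite LMI system if the outcome set of the candidate point minus the nonnegative orthant is a polyhedron, or if the shared parameter has at most two components. For two objectives, the same holds if the shared set is an ellipsoid, or if the coefficients of the shared parameter at the candidate point are generic. We also prove limits for all finite LMI systems in which a linear perturbation of the objectives enters affinely. Polyhedrality is the weakest sufficient condition on the outcome set alone, genericity cannot be omitted for two objectives, and for three or more objectives such a characterization can fail on an open set of coefficients.

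**Keywords** SOS-convex polynomials · Set-based robust efficiency · Linear matrix inequalities · Semidefinite representability

**Mathematics Subject Classification** 90C22 · 90C29 · 90C46 · 14P10

## 1 Introduction

SOS-convex polynomials [1, 13] include the convex quadratic and the convex separable polynomials. They are useful in optimization because the optimality of a point can be certified by a sum of squares of bounded degree, and hence by semidefinite programming.

This feature persists in robust optimization [2]. Exact semidefinite relaxations of scalar robust problems are given in [16]. Chuong [7] characterized robust weakly efficient solutions of vector problems with uncertain constraints under a Slater condition. Sun, Tan and Teo [24, Theorem 3.1] also admitted spectrahedral uncertainty in the objectives, under the characteristic cone qualification of [15]. Quadratic, conic and two-stage variants appear in [8, 9, 17].

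In [24], each objective has its own parameter and is replaced by its own worst-case value, as in [18]. In many models, however, one uncertain quantity, such as a price or a demand, enters several objectives. Their separate worst cases need not occur together. For this reason Ehrgott, Ide and Schöbel [10] compare whole sets of outcomes. Bokrantz and Fredriksson [6] characterized the resulting solutions by nonlinear scalarizations and showed that weighted sums do not suffice, even for convex problems. Eichfelder and Quintana [11] gave semi-infinite multiobjective reformulations.

We know of no sum of squares and LMI characterization of these set-based solutions. The difficulty is that the worst scenario now depends on the weights given to the objectives, so the multipliers of different objectives cannot be chosen independently.

In this paper we extend [24, Theorem 3.1] to shared uncertainty. We keep the individual parameters of [24] and add a term $H(x)z$ to the vector of $p$ objectives, where $z$ lies in a compact spectrahedron $\mathcal Z\subset\mathbb R^q$. Let $\bar x$ be a feasible point satisfying the basic constraint qualification, and put $M:=H(\bar x)$ and $\mathcal D:=M\mathcal Z-\mathbb R^p_+$. Our results are as follows.

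* Robust weak efficiency of $\bar x$ is equivalent to one sum of squares condition, the LMIs of [24], and membership of the multipliers in a compact convex set determined by $\mathcal Z$ and $M$ (Theorem 3.1).
* These conditions form a finite LMI system if $\mathcal D$ is a polyhedron. They also do so if $\operatorname{rank}M\le2$ and, in addition, $q\le3$, or $\mathcal Z$ is an ellipsoid, or the row space of $M$ is generic (Theorem 3.2). The theorem of [24] is the case $H\equiv0$.
* Every nonpolyhedral $\mathcal D$ occurs in a linear problem that has no LMI characterization (Theorem 4.1). This already happens for $p=2$.
* For $p\ge3$ and a suitable product $\mathcal Z$ of Euclidean balls, the same failure occurs for an open set of matrices $M$ (Theorem 4.2).

In the last two statements, an LMI characterization is a finite system in which a linear perturbation of the objectives enters affinely, as it does in [24]. Theorem 3.1 combines the scalarization idea of [6] with the sum of squares argument of [7, 24]. The main new content lies in the other three theorems, which use a theorem [22] and a method [23] of Scheiderer.

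Section 2 introduces the problem and the tools. Section 3 proves the optimality conditions, and Sect. 4 establishes their limits.

## 2 Preliminaries

We write $\Delta_p$ for the unit simplex of $\mathbb R^p$, $e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector, and $\langle X,Y\rangle:=\operatorname{tr}(X^\top Y)$. The convex hull is denoted by co. The set of sums of squares of degree at most $d$ is $\Sigma^2_d[x]$.

A set is *semidefinite representable* (SDr) if it is an affine image of a spectrahedron. The cone $\Sigma_d^2[x]$ is SDr. The class of SDr sets is closed under affine images, finite sums and intersections, conic hulls, dual cones, and convex hulls of finite unions [3, 21].

We use the following standard facts from [4]. A semialgebraic set has finitely many components. If its interior is empty, it lies in the zero set of a nonzero polynomial. A semialgebraic set-valued map with nonempty values has a semialgebraic selection. A semialgebraic map on an open set is analytic on a dense open semialgebraic subset.

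**Definition 2.1** [1, 13] A polynomial $f$ is *SOS-convex* if $f(x)-f(y)-\nabla f(y)^\top(x-y)$ is a sum of squares in $(x,y)$.

**Lemma 2.1** [13, Lemma 8] *An SOS-convex polynomial that vanishes together with its gradient at some point is a sum of squares.*

**Lemma 2.2**

(i) [22, Theorem 5.1] *The convex hull of a compact semialgebraic set of dimension at most one is SDr.*

(ii) [5, Corollary 3.18] *The cone of copositive $5\times5$ matrices is not SDr. By duality, neither is $\operatorname{co}\{aa^\top\mid a\in\mathbb R^5_+\}$.*

(iii) [19, Chap. 3] *The convex cone generated by $\{(1,t,\dots,t^{2\kappa})\mid t\in[0,1]\}$ consists of the vectors $(y_0,\dots,y_{2\kappa})$ with*
$$(y_{i+j})_{i,j=0}^{\kappa}\succeq0,\qquad (y_{i+j+1}-y_{i+j+2})_{i,j=0}^{\kappa-1}\succeq0.\tag{1}$$
*In particular, $\mathcal P_{2\kappa}:=\operatorname{co}\{(t,\dots,t^{2\kappa})\mid t\in[0,1]\}$ is a compact spectrahedron.*

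Throughout, the uncertainty sets are nonempty compact spectrahedra
$$\mathcal U_i=\Big\{u_i\in\mathbb R^s\ \Big|\ A_i^0+\sum_{r=1}^su_i^rA_i^r\succeq0\Big\},\qquad \mathcal V_j=\Big\{v_j\in\mathbb R^k\ \Big|\ B_j^0+\sum_{l=1}^kv_j^lB_j^l\succeq0\Big\},$$
$$\mathcal Z=\{z\in\mathbb R^q\mid C^0+C(z)\succeq0\},$$
where $i=1,\dots,p$, $j=1,\dots,m$, and $C$ is linear. For $\tau\ge0$,
$$\tau C^0+C(\zeta)\succeq0\iff\zeta\in\tau\mathcal Z.\tag{2}$$
For $\tau=0$ this holds because $\mathcal Z$ has no nonzero recession direction. The same applies to $\mathcal U_i$ and $\mathcal V_j$.

Let
$$f_i(x,u_i)=f_i^0(x)+\sum_{r=1}^su_i^rf_i^r(x),\qquad g_j(x,v_j)=g_j^0(x)+\sum_{l=1}^kv_j^lg_j^l(x),$$
where $f_i^r$ and $g_j^l$ are polynomials on $\mathbb R^n$. Let $H(x)$ be a $p\times q$ polynomial matrix, and let the even number $d\ge2$ bound all degrees. Put
$$\Phi_i(x,u_i,z):=f_i(x,u_i)+(H(x)z)_i .$$
We assume that $\Phi_i(\cdot,u_i,z)$ and $g_j(\cdot,v_j)$ are SOS-convex for all admissible parameters, and we study
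$$\text{(SP)}\qquad\min_{x\in\mathbb R^n}\big\{(\Phi_1(x,u_1,z),\dots,\Phi_p(x,u_p,z))\ \big|\ g_j(x,v_j)\le0,\ j=1,\dots,m\big\}.$$
The robust feasible set and the outcome set of $x$ are
$$\mathcal F:=\{x\mid g_j(x,v_j)\le0\ \ \forall v_j\in\mathcal V_j,\ \forall j\},\qquad \mathcal Y(x):=\{(\Phi_i(x,u_i,z))_{i=1}^p\mid u_i\in\mathcal U_i,\ z\in\mathcal Z\}.$$
Each $\mathcal Y(x)$ is compact and convex.

**Definition 2.2** [10] A point $\bar x\in\mathcal F$ is a *robust weakly efficient solution* of (SP) if no $x\in\mathcal F$ satisfies $\mathcal Y(x)\subseteq\mathcal Y(\bar x)-\operatorname{int}\mathbb R^p_+$.

Put $F_i(x):=\max_{u_i\in\mathcal U_i}f_i(x,u_i)$ and $F:=(F_1,\dots,F_p)^\top$.

**Remark 2.1** If $H\equiv0$, then $\mathcal Y(x)$ is a box with upper corner $F(x)$. The inclusion in Definition 2.2 then means that $F_i(x)<F_i(\bar x)$ for all $i$, so we recover the problem and the solution concept of [24]. Boundedness of the uncertainty sets is also used in [24], in the form of (2) with $\tau=0$.

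For $M\in\mathbb R^{p\times q}$, let $\sigma_M(a):=\max_{z\in\mathcal Z}a^\top Mz$. By separation,
$$\mathcal D(\mathcal Z,M):=M\mathcal Z-\mathbb R^p_+=\{y\mid a^\top y\le\sigma_M(a)\ \ \forall a\in\Delta_p\}.\tag{3}$$
Note that $\mathcal Y(x)-\mathbb R^p_+=F(x)+\mathcal D(\mathcal Z,H(x))$. For $a\in\Delta_p$ and a fixed $\bar x\in\mathcal F$, define
$$S(x,a):=\max_{y\in\mathcal Y(x)}a^\top y=a^\top F(x)+\sigma_{H(x)}(a),\qquad \Psi(x):=\max_{a\in\Delta_p}\big(S(x,a)-S(\bar x,a)\big).$$
The next lemma is a support function form of the scalarization in [6, Theorems 4.1 and 5.5].

**Lemma 2.3** *The point $\bar x$ is robust weakly efficient if and only if $\Psi\ge0$ on $\mathcal F$.*

*Proof* If $\mathcal Y(x)\subseteq\mathcal Y(\bar x)-\operatorname{int}\mathbb R^p_+$, then $S(x,a)<S(\bar x,a)$ for all $a\in\Delta_p$. Hence $\Psi(x)<0$ by compactness.

Otherwise, some $y\in\mathcal Y(x)$ can be separated from the open convex set $\mathcal Y(\bar x)-\operatorname{int}\mathbb R^p_+$. The separating vector $a$ is nonnegative, so we may take $a\in\Delta_p$. Then $S(x,a)\ge a^\top y\ge S(\bar x,a)$, and $\Psi(x)\ge0$. □

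## 3 Robust Optimality Conditions

In this section we characterize the robust weakly efficient solutions of (SP) and then express the characterization by LMIs. We use the following standard qualification.

**Definition 3.1** The *basic constraint qualification* (BCQ) holds at $\bar x\in\mathcal F$ if every element of the normal cone $N_{\mathcal F}(\bar x)$ has the form $\sum_j\lambda_j^0\nabla_xg_j(\bar x,v_j)$, where $\lambda_j^0\ge0$, $v_j\in\mathcal V_j$ and $\lambda_j^0g_j(\bar x,v_j)=0$.

**Remark 3.1** The qualification (RCCCQ) of [15, 24] requires the cone $\bigcup_{\lambda_j^0\ge0,\,v_j\in\mathcal V_j}\operatorname{epi}\big(\sum_j\lambda^0_jg_j(\cdot,v_j)\big)^*$ to be closed and convex, where $*$ denotes the conjugate. It implies (BCQ) at every $\bar x\in\mathcal F$.

Indeed, let $\eta\in N_{\mathcal F}(\bar x)$. By the robust Farkas lemma ([15, Theorem 2.4], [24, Lemma 3.1]), the pair $(\eta,\eta^\top\bar x)$ lies in the closed convex hull of this cone. So there are $\lambda_j^0\ge0$ and $v_j\in\mathcal V_j$ with $\sum_j\lambda_j^0g_j(x,v_j)\ge\eta^\top(x-\bar x)$ for all $x$. Feasibility forces equality at $\bar x$, which gives both complementarity and the gradient formula.

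The effect of the shared parameter is described by the following set.

**Definition 3.2** Let $M\in\mathbb R^{p\times q}$. We call $(a,z)\in\mathbb R^p_+\times\mathcal Z$ a *worst-case pair* if $a^\top Mz=\sigma_M(a)$. The *multiplier set* is the compact convex set
$$\mathcal K(\mathcal Z,M):=\operatorname{co}\{(a,az^\top)\mid a\in\Delta_p,\ (a,z)\text{ is a worst-case pair}\}\subset\mathbb R^p\times\mathbb R^{p\times q}.$$

**Theorem 3.1** *Let (BCQ) hold at $\bar x\in\mathcal F$. Then $\bar x$ is a robust weakly efficient solution of* (SP) *if and only if there exist $\alpha^0\in\Delta_p$, $\Gamma\in\mathbb R^{p\times q}$, $\alpha_i^r\in\mathbb R$, $\lambda_j^0\ge0$ and $\lambda_j^l\in\mathbb R$ such that*
$$\sum_{i=1}^p\sum_{r=0}^s\alpha_i^rf_i^r+\langle\Gamma,H-H(\bar x)\rangle+\sum_{j=1}^m\sum_{l=0}^k\lambda_j^lg_j^l-\sum_{i=1}^p\alpha_i^0F_i(\bar x)\in\Sigma_d^2[x],\tag{4}$$
$$\sum_{r=0}^s\alpha_i^rA_i^r\succeq0\quad(i=1,\dots,p),\qquad\sum_{l=0}^k\lambda_j^lB_j^l\succeq0\quad(j=1,\dots,m),\tag{5}$$
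$$(\alpha^0,\Gamma)\in\mathcal K(\mathcal Z,H(\bar x)).\tag{6}$$

*Proof* ($\Rightarrow$) We have
$$\Psi(x)=\max_{a,u,z}\Big(\sum_ia_i\Phi_i(x,u_i,z)-S(\bar x,a)\Big),$$
where the maximum is over the compact set $\Delta_p\times\prod_i\mathcal U_i\times\mathcal Z$. The maximized functions are convex in $x$, and they and their gradients are jointly continuous. Hence $\partial\Psi(\bar x)$ is the convex hull of the gradients of the active functions [14, Sect. VI.4.4].

Since $\Psi(\bar x)=0$, Lemma 2.3 gives $0\in\partial\Psi(\bar x)+N_{\mathcal F}(\bar x)$. By (BCQ), there are finitely many active triples $(a^\nu,u^\nu,z^\nu)$, convex weights $\tau_\nu$, and $\lambda_j^0\ge0$, $v_j\in\mathcal V_j$ such that
$$P(x):=\sum_\nu\tau_\nu\Big(\sum_ia_i^\nu\Phi_i(x,u_i^\nu,z^\nu)-S(\bar x,a^\nu)\Big)+\sum_j\lambda_j^0g_j(x,v_j)$$
satisfies $P(\bar x)=0$ and $\nabla P(\bar x)=0$. As $P$ is SOS-convex, Lemma 2.1 gives $P\in\Sigma_d^2[x]$. Put
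$$\alpha^0:=\sum_\nu\tau_\nu a^\nu,\qquad\Gamma:=\sum_\nu\tau_\nu a^\nu(z^\nu)^\top,\qquad\alpha_i^r:=\sum_\nu\tau_\nu a_i^\nu(u_i^\nu)^r,\qquad\lambda_j^l:=\lambda_j^0v_j^l .$$
The matrices in (5) are nonnegative combinations of positive semidefinite matrices, so (5) holds. For an active triple, $(a^\nu,z^\nu)$ is a worst-case pair for $H(\bar x)$. This proves (6), and also
$$\sum_\nu\tau_\nu S(\bar x,a^\nu)=(\alpha^0)^\top F(\bar x)+\langle\Gamma,H(\bar x)\rangle .$$
Thus the polynomial in (4) is $P$.

($\Leftarrow$) Let $x\in\mathcal F$. By (5) and (2), we have $\sum_{r=0}^s\alpha_i^rf_i^r(x)\le\alpha_i^0F_i(x)$ and $\sum_{l=0}^k\lambda_j^lg_j^l(x)\le0$. Hence (4) implies
$$0\le(\alpha^0)^\top(F(x)-F(\bar x))+\langle\Gamma,H(x)-H(\bar x)\rangle.\tag{7}$$
By (6), $(\alpha^0,\Gamma)$ is a convex combination $\sum_\nu\tau_\nu(a^\nu,a^\nu(z^\nu)^\top)$ formed from worst-case pairs. The right side of (7) is therefore at most
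$$\sum_\nu\tau_\nu\big(S(x,a^\nu)-S(\bar x,a^\nu)\big)\le\Psi(x).$$
Lemma 2.3 completes the proof. □

**Remark 3.2** For $H\equiv0$ and $\mathcal Z=\{0\}$, condition (6) says only that $\alpha^0\in\Delta_p$ and $\Gamma=0$. By Remarks 2.1 and 3.1, Theorem 3.1 then yields [24, Theorem 3.1].

Conditions (4) and (5) can be written as LMIs. So (4)–(6) is a finite LMI system, with auxiliary variables, whenever the multiplier set is SDr. We prepare the main sufficient conditions with two lemmas, in which $\mathcal K:=\mathcal K(\mathcal Z,M)$ and $\mathcal D:=\mathcal D(\mathcal Z,M)$.

**Lemma 3.1** *Let $a^1,\dots,a^N\in\Delta_p$ and $\varepsilon\ge0$ satisfy*
$$\{y\mid(a^\nu)^\top y\le\sigma_M(a^\nu),\ \nu=1,\dots,N\}\subseteq\mathcal D+\varepsilon\mathbf 1.\tag{8}$$
*Let $\mathcal K_\varepsilon$ be the SDr set of all pairs $\big(\sum_\nu\tau_\nu a^\nu,\sum_\nu a^\nu\zeta_\nu^\top\big)$ such that*
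$$\tau\in\Delta_N,\qquad\tau_\nu C^0+C(\zeta_\nu)\succeq0\ \ \forall\nu,\qquad\sum_\nu\big(\tau_\nu\sigma_M(a^\nu)-(a^\nu)^\top M\zeta_\nu\big)\le\varepsilon.\tag{9}$$
*Then $\mathcal K\subseteq\mathcal K_\varepsilon$, with equality if $\varepsilon=0$.*

*Proof* Let $(a,z)$ be a worst-case pair with $a\in\Delta_p$. The polyhedron in (8) is nonempty, and $a^\top y\le\sigma_M(a)+\varepsilon$ on it. Linear programming duality gives $\tau\ge0$ with
$$\sum_\nu\tau_\nu a^\nu=a,\qquad\sum_\nu\tau_\nu\sigma_M(a^\nu)\le a^\top Mz+\varepsilon .$$
Then $\tau\in\Delta_N$, and $\zeta_\nu:=\tau_\nu z$ satisfies (9). So $(a,az^\top)\in\mathcal K_\varepsilon$, and the inclusion follows by convexity.

By (2), each term of the last sum in (9) is nonnegative. If $\varepsilon=0$, all these terms vanish. Then $(a^\nu,\zeta_\nu/\tau_\nu)$ is a worst-case pair when $\tau_\nu>0$, and $\zeta_\nu=0$ otherwise. Hence $\mathcal K_0\subseteq\mathcal K$. □

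Let $M_i\in\mathbb R^q$ be the $i$th row of $M$. Denote by $\widehat{\mathcal K}$ the convex cone generated by $\mathcal K$, so that $\mathcal K=\{(\alpha,\Gamma)\in\widehat{\mathcal K}\mid\mathbf 1^\top\alpha=1\}$. Let $\widehat{\mathcal K}_{ij}$ be the subcone generated by the worst-case pairs whose weight $a$ is supported in $\{i,j\}$.

**Lemma 3.2** *Let $\operatorname{rank}M=2$, and let $b^1,\dots,b^L$ represent the extreme rays of $\mathcal N:=\{b\ge0\mid M^\top b=0\}$. Then $L=O(p^3)$ and*
$$\widehat{\mathcal K}=\sum_{\{i,j\}}\widehat{\mathcal K}_{ij}+\sum_{\nu=1}^L\{(\tau b^\nu,b^\nu\zeta^\top)\mid\tau\ge0,\ \zeta\in\tau\mathcal Z\},\tag{10}$$
*where the first sum is over the pairs for which $M_i$ and $M_j$ are linearly independent.*

*Proof* If $b\in\mathcal N$, then $(b,z)$ is a worst-case pair for every $z\in\mathcal Z$. This gives "$\supseteq$".

Conversely, let $(a,z)$ be a worst-case pair. Then so is $(b,z)$ for every $b$ in the polyhedron $\{b\ge0\mid M^\top b=M^\top a\}$. The point $a$ is a convex combination of the vertices of this polyhedron plus an element of $\mathcal N$. Each vertex is supported on linearly independent rows, and so its support lies in one of the pairs $\{i,j\}$. This gives "$\subseteq$".

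Finally, an extreme ray of $\mathcal N$ is determined by its support, which has at most three elements. □

**Theorem 3.2** *The set $\mathcal K(\mathcal Z,M)$ is SDr in each of the following cases.*

(a) *$\mathcal D(\mathcal Z,M)$ is a polyhedron. This holds, in particular, if $\mathcal Z$ is a polytope or $\operatorname{rank}M\le1$.*

(b) *$\operatorname{rank}M=2$, and the face $\arg\max_{z\in\mathcal Z}\xi^\top z$ is a polytope for all but finitely many unit vectors $\xi$ in the row space of $M$.*

*For $\operatorname{rank}M=2$, the face condition in* (b) *holds if $\mathcal Z$ is an ellipsoid or $q\le3$. Moreover, for every $\mathcal Z$ there is a nonzero polynomial $\pi$ on $\mathbb R^q$ such that it holds whenever $\pi$ is not identically zero on the row space of $M$.*

Here an ellipsoid is the image of the Euclidean unit ball under an invertible affine map.

*Proof* (a) Since $\mathcal D-\mathbb R^p_+=\mathcal D$, the inequalities defining $\mathcal D$ have nonnegative normals. After scaling them into $\Delta_p$, we obtain (8) with $\varepsilon=0$, and Lemma 3.1 applies. In the two particular cases, $M\mathcal Z$ is a polytope.

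(b) By (2) and (10), it suffices to show that each $\widehat{\mathcal K}_{ij}$ in (10) is SDr. For $t\in[0,1]$, put $b(t):=(1-t)e_i+te_j$, and let $\mathcal Z_t$ be the face of $\mathcal Z$ exposed by $M^\top b(t)$. These vectors are nonzero and have pairwise distinct directions. So $\mathcal Z_t$ is a polytope for all $t$ outside a finite set $T_0$.

The set
$$\{(t,z)\mid t\in[0,1]\setminus T_0,\ z\text{ is an extreme point of }\mathcal Z_t\}$$
is semialgebraic and has finite fibers over $t$. Thus its dimension is at most one. Let $\mathcal X$ be the closure of its image under $(t,z)\mapsto(b(t),b(t)z^\top)$. Then $\mathcal X$ is compact, semialgebraic and of dimension at most one, so $\operatorname{co}\mathcal X$ is SDr by Lemma 2.2(i). Limits of worst-case pairs are worst-case pairs, so $\mathcal X\subseteq\widehat{\mathcal K}_{ij}$.

For $t\in T_0$, the set $\{(b(t),b(t)z^\top)\mid z\in\mathcal Z_t\}$ is an affine image of the spectrahedron $\mathcal Z_t$. These finitely many sets and $\operatorname{co}\mathcal X$ generate $\widehat{\mathcal K}_{ij}$, which is therefore SDr.

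It remains to verify the face condition in the three stated cases. In an ellipsoid, every unit vector exposes a point.

Let $q\le3$. Faces of dimension at most one are polytopes. If $\dim\mathcal Z=2$, at most two unit vectors expose $\mathcal Z$ itself. If $\dim\mathcal Z=3$, each two-dimensional face has one outer unit normal, and the relative interiors of these faces are disjoint open subsets of the boundary. Their normals thus form a countable semialgebraic set, which is finite.

For general $\mathcal Z$, let $\Xi$ be the set of vectors that expose more than one point. It is a semialgebraic cone. It has measure zero, because it is the set where the support function of $\mathcal Z$ is not differentiable. So some nonzero polynomial $\pi$ vanishes on $\Xi$. If $\pi$ is not identically zero on the row space, then $\Xi$ meets this plane in a semialgebraic cone with empty interior. Such a cone consists of finitely many rays. □

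**Corollary 3.1** *Let (BCQ) hold at $\bar x\in\mathcal F$. Robust weak efficiency of $\bar x$ is characterized by* (4)–(6)*, written as a finite LMI system, in each of the following cases:*

(i) *$\mathcal Y(\bar x)-\mathbb R^p_+$ is a polyhedron;*

(ii) *$q\le2$;*

(iii) *$p=2$, and $\mathcal Z$ is an ellipsoid or $q\le3$;*

(iv) *$p=2$, and $H(\bar x)$ lies outside a proper algebraic subset of $\mathbb R^{2\times q}$ that depends only on $\mathcal Z$.*

*Proof* Combine Theorems 3.1 and 3.2. In (iv), take the subset $\{M\mid\pi(M_1)=0\}$. □

In case (a), the LMIs are given by (9). Lemma 2.2(i) gives no size bound in case (b), but for ellipsoids the LMIs can be written down. After an affine change of $z$, we may take $\mathcal Z$ to be the unit ball.

**Proposition 3.1** *If $\mathcal Z$ is the Euclidean unit ball and $\operatorname{rank}M=2$, then $\mathcal K(\mathcal Z,M)$ has an explicit representation by linear equations, $O(p^2)$ LMIs of order at most three, and $O(p^3)$ second-order cone constraints.*

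*Proof* Each set in the second sum of (10) needs only the constraint $\|\zeta\|\le\tau$. For independent rows $M_i,M_j$, let $\gamma\in(0,1)$ be the cosine of half the angle between them. For $t\in[0,1]$, put
$$\mu_1:=(1-t)^2+\frac{t(1-t)}\gamma,\qquad\mu_2:=t^2+\frac{t(1-t)}\gamma,\qquad\rho(t):=(1-t)^2+2\gamma t(1-t)+t^2,$$
and $a(t):=\mu_1e_i/\|M_i\|+\mu_2e_j/\|M_j\|$. Expanding gives
$$\|M^\top a(t)\|^2=(\mu_1-\mu_2)^2+4\gamma^2\mu_1\mu_2=\rho(t)^2 .$$
By continuity, $a(t)$ meets every ray of the cone spanned by $e_i$ and $e_j$. Its only worst scenario is $M^\top a(t)/\rho(t)$. Hence $\widehat{\mathcal K}_{ij}$ is generated by the quartic curve
$$\big(\rho(t)a(t),\ a(t)a(t)^\top M\big)=:\sum_{\nu=0}^4t^\nu E_\nu,\qquad t\in[0,1].$$
By Lemma 2.2(iii), $\widehat{\mathcal K}_{ij}=\{\sum_\nu y_\nu E_\nu\mid y\text{ satisfies (1) with }\kappa=2\}$. □

The next example shows that sharing a parameter changes the solution set.

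**Example 3.1** Let $n=m=1$, $p=q=2$ and $g_1\equiv-1$, and let $\mathcal Z$ be the unit disc. For $c\in\mathbb R$, take
$$f_1=f_2=x^4-cx,\qquad H(x)=\begin{pmatrix}1&x\\x&1\end{pmatrix},\qquad\bar x=0 .$$
Condition (4) reads $x^4+(\Gamma_{12}+\Gamma_{21}-c)x\in\Sigma^2_4[x]$, that is, $\Gamma_{12}+\Gamma_{21}=c$. On the generators $(a,aa^\top/\|a\|)$ of the multiplier set, this sum equals $2a_1a_2/\|a\|$, which ranges over $[0,1/\sqrt2]$. So $\bar x$ is robust weakly efficient exactly when $0\le c\le1/\sqrt2$.

If each objective is given its own copy of $z$, as in [24], both worst-case functions equal $x^4-cx+\sqrt{1+x^2}$. Then $\bar x$ is robust weakly efficient only for $c=0$.

**Remark 3.3** For arbitrary $\mathcal Z$ and $M=H(\bar x)$, a sequence of LMI systems suffices. Given $\varepsilon>0$, let the $a^\nu$ be the vertices of a sufficiently fine triangulation of $\Delta_p$. Uniform continuity of $\sigma_M$ and (3) give (8). If (4) and (5) hold with $(\alpha^0,\Gamma)\in\mathcal K_\varepsilon$, then (7) and (9) give $\Psi\ge-\varepsilon$ on $\mathcal F$. Thus, under (BCQ), $\bar x$ is robust weakly efficient if and only if this system is solvable for each $\varepsilon=1,\frac12,\frac13,\dots$.

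## 4 Limits of LMI Characterizations

In this section we show that a single finite LMI system cannot be expected in general. We first specify which systems are excluded.

For (SP) and $\bar x\in\mathcal F$, let $\mathcal T$ be the set of $c\in\mathbb R^n$ for which $\bar x$ is robust weakly efficient after $c^\top x$ is subtracted from every objective. We say that (SP) *has an LMI characterization at $\bar x$* if $\mathcal T$ is SDr. This allows any finite system of LMIs and sum of squares conditions of bounded degree that is jointly affine in $c$ and the unknowns. All other data may enter in any way.

**Proposition 4.1** *For given $\mathcal Z$ and $M$, the following are equivalent:*

(i) *$\mathcal K(\mathcal Z,M)$ is SDr.*

(ii) *Every problem* (SP) *with shared set $\mathcal Z$ has an LMI characterization at every $\bar x\in\mathcal F$ at which (BCQ) holds and $H(\bar x)=M$.*

(iii) *The linear problem with variable $x=(y,X)\in\mathbb R^p\times\mathbb R^{p\times q}$, objective vector $y+(M+X)z$ and constraint function $g_1\equiv-1$ has an LMI characterization at $0$.*

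*Proof* Since $\mathbf 1^\top\alpha^0=1$, the perturbation only adds $-c^\top(x-\bar x)$ to the polynomial in (4). So (i) implies (ii), and (ii) contains (iii). For the problem in (iii), the polynomial in (4) is the linear function $\langle(\alpha^0,\Gamma)-c,x\rangle$. It is a sum of squares only if it is zero. Hence $\mathcal T=\mathcal K(\mathcal Z,M)$, and (iii) implies (i). □

Our tool is a weighted, limiting version of Scheiderer's obstruction [23]. The use of Taylor expansions at a regular point also follows Fawzi [12]. We include the proof.

**Lemma 4.1** *Let $\mathcal S$ be an SDr set, $\Omega\subseteq\mathbb R^\kappa$ a nonempty open semialgebraic set, and $\theta:\Omega\to\mathcal S$ a semialgebraic map. Fix positive integers $\gamma_1,\dots,\gamma_\kappa$, put $D_\varepsilon:=\operatorname{diag}(\varepsilon^{\gamma_1},\dots,\varepsilon^{\gamma_\kappa})$, and let $R$ be a polynomial. Suppose that for every $\bar\omega\in\Omega$ and all small $\varepsilon>0$ there are affine functions $\ell_\varepsilon$, nonnegative on $\mathcal S$, with*
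$$\lim_{\varepsilon\downarrow0}\ell_\varepsilon\big(\theta(\bar\omega+D_\varepsilon\xi)\big)=R(\xi)\qquad\text{for every }\xi\in\mathbb R^\kappa .$$
*Then $R$ is a sum of squares.*

*Proof* Write $\mathcal S=\{\Pi(y)\mid L(y)\succeq0\}$ with $\Pi$ and $L$ affine. After restricting to the affine hull of the spectrahedron and removing the common kernel of the matrices $L(y)$, we may assume strict feasibility. By semidefinite duality, every affine $\ell$ that is nonnegative on $\mathcal S$ satisfies
$$\ell(\Pi(y))=c+\langle Q,L(y)\rangle\quad\text{for some }c\ge0,\ Q\succeq0 .$$

Choose a semialgebraic map $y(\cdot)$ with $\Pi(y(\omega))=\theta(\omega)$ and $L(y(\omega))\succeq0$. The entries of $L(y(\omega))^{1/2}$ are semialgebraic, so they are analytic on a ball in $\Omega$, with center $\bar\omega$ say. Let $V$ be the space of functions on this ball spanned by these entries and $1$. Since
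$$\ell(\theta(\omega))=c+\|Q^{1/2}L(y(\omega))^{1/2}\|_F^2,$$
each $\ell_\varepsilon\circ\theta$ is a sum of squares of elements of $V$.

Give the $i$th variable weight $\gamma_i$, and filter $V$ by the weighted order of vanishing at $\bar\omega$. For a basis $v_1,\dots,v_N$ adapted to this filtration, the lowest weighted homogeneous Taylor parts $P_1,\dots,P_N$ are linearly independent polynomials. Let $d_\nu$ be their weighted degrees. Then
$$v_\varepsilon(\xi):=\big(\varepsilon^{-d_\nu}v_\nu(\bar\omega+D_\varepsilon\xi)\big)_{\nu=1}^N\longrightarrow P(\xi):=(P_\nu(\xi))_{\nu=1}^N,$$
and there are matrices $Q_\varepsilon\succeq0$ with $\ell_\varepsilon(\theta(\bar\omega+D_\varepsilon\xi))=v_\varepsilon(\xi)^\top Q_\varepsilon v_\varepsilon(\xi)$.

Choose $\xi^1,\dots,\xi^N$ so that the vectors $P(\xi^\nu)$ are independent. The matrices $W_\varepsilon:=[v_\varepsilon(\xi^1)\cdots v_\varepsilon(\xi^N)]$ converge to an invertible matrix. The positive semidefinite matrices $W_\varepsilon^\top Q_\varepsilon W_\varepsilon$ have bounded diagonals as $\varepsilon\downarrow0$. Hence $Q_\varepsilon$ stays bounded, and any cluster point $Q_0\succeq0$ satisfies $R=P^\top Q_0P$. □

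We shall use the polynomial
$$R_0(\xi_1,\xi_2):=\xi_1^6+\xi_2^4+\xi_2^2-3\xi_1^2\xi_2^2 .$$
It is a dehomogenization of the Motzkin form [20], so it is nonnegative but not a sum of squares.

The first result is a converse of Theorem 3.2(a). Let $\mathcal W:=\mathcal P_6\times\mathcal P_4\subset\mathbb R^{10}$, which is a compact spectrahedron. The pairs $(\mathcal Z,M)$ and $(\mathcal Z\times\mathcal W,[M\ \,0])$ have the same image $M\mathcal Z$, and hence the same set $\mathcal D$.

**Theorem 4.1** *The set $\mathcal K(\mathcal Z\times\mathcal W,[M\ \,0])$ is SDr if and only if $\mathcal D=M\mathcal Z-\mathbb R^p_+$ is a polyhedron.*

*Proof* Sufficiency is Theorem 3.2(a). Suppose that $\mathcal D$ is not a polyhedron, and write $\mathcal S$ for the multiplier set in the statement.

*Step 1: A curved part of the boundary.* The function
$$\psi(y):=\max_{a\in\Delta_p}\big(a^\top y-\sigma_M(a)\big)$$
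is finite, convex and semialgebraic, and $\mathcal D=\{\psi\le0\}$ by (3). It is analytic on a dense open set $O$ with finitely many components.

If its Hessian vanished on $O$, then on each component $\psi$ would agree with an affine function, which is a global minorant by convexity. By continuity, $\psi$ would be the maximum of these finitely many functions, and $\mathcal D$ would be a polyhedron. So there are $y_0,b\in\mathbb R^p$ and an open interval $I$ such that $y_0+tb\in O$ and $\varphi''(t)>0$ for $t\in I$, where
$$\varphi(t):=\psi(y_0+tb),\qquad t\in\mathbb R .$$
Every maximizer in the definition of $\psi$ is a subgradient. Thus, for $t\in I$, the maximizer is $a(t):=\nabla\psi(y_0+tb)\in\Delta_p$, and
$$a(t)^\top b=\varphi'(t),\qquad\sigma_M(a(t))-a(t)^\top y_0=t\varphi'(t)-\varphi(t).\tag{11}$$

Choose a semialgebraic worst scenario $z(t)$ for $a(t)$. For $\eta\in[0,1]^2$, put $w(\eta):=(\eta_1,\dots,\eta_1^6,\eta_2,\dots,\eta_2^4)$. The convex hull of these points is $\mathcal W$. On $\Omega:=(0,1)^2\times I$, define
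$$\theta(\eta,t):=\big(a(t),\ a(t)z(t)^\top,\ a(t)w(\eta)^\top\big)\in\mathcal S .$$

*Step 2: Valid inequalities.* Let $\chi_1,\chi_2$ be affine functions on $\mathbb R^{10}$. At a generator $(a,az^\top,aw^\top)$ of $\mathcal S$, we have $\sigma_M(a)=\langle M,az^\top\rangle$ and $w=(aw^\top)^\top\mathbf 1$. So there is an affine function $\ell$ whose value at each generator is
$$\sigma_M(a)-a^\top\big(y_0+\chi_1(w)b\big)+\chi_2(w).$$
This value is at least $\chi_2(w)-\varphi(\chi_1(w))$, which is concave in $w$. Hence $\ell\ge0$ on $\mathcal S$, provided that
$$\varphi\big(\chi_1(w(\eta))\big)\le\chi_2(w(\eta))\qquad\text{for all }\eta\in[0,1]^2.\tag{12}$$
Moreover, (11) gives
$$\ell(\theta(\eta,t))=\chi_2(w(\eta))-\varphi(t)-\varphi'(t)\big(\chi_1(w(\eta))-t\big).\tag{13}$$

*Step 3: Choice of $\chi_1$ and $\chi_2$.* Fix $(\bar\eta,\bar t)\in\Omega$ and put $\beta:=\varphi''(\bar t)/2>0$. Define
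$$P_1:=\xi_1^2+\xi_2^2,\qquad P_2:=P_1^2+\tfrac23R_0=\tfrac23\xi_1^6+\xi_1^4+\tfrac53\xi_2^4+\tfrac23\xi_2^2 .$$
Both polynomials are separable, of degree at most six in $\xi_1$ and at most four in $\xi_2$. With $(\xi_1,\xi_2)=(\eta-\bar\eta)/\varepsilon$, we can therefore choose affine $\chi_1,\chi_2$ such that
$$\chi_1(w(\eta))=\bar t+\varepsilon^4P_1,\qquad\chi_2(w(\eta))=\varphi(\bar t)+\varphi'(\bar t)\varepsilon^4P_1+(1+\varepsilon)\beta\varepsilon^8P_2 .$$
For $\eta\in[0,1]^2$, we have $0\le\varepsilon^4P_1\le2\varepsilon^2$. Taylor's formula gives, uniformly in $\eta$,
$$\varphi(\bar t+\varepsilon^4P_1)=\varphi(\bar t)+\varphi'(\bar t)\varepsilon^4P_1+\big(\beta+O(\varepsilon^2)\big)\varepsilon^8P_1^2 .$$
Since $P_1^2\le P_2$, inequality (12) holds for small $\varepsilon$. Thus $\ell_\varepsilon:=\ell/(\beta\varepsilon^8)$ is nonnegative on $\mathcal S$.

*Step 4: The limit.* Fix $\xi\in\mathbb R^3$, and put $\eta=\bar\eta+\varepsilon(\xi_1,\xi_2)$ and $t=\bar t+\varepsilon^4\xi_3$. Then
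$$\varphi(t)=\varphi(\bar t)+\varphi'(\bar t)\varepsilon^4\xi_3+\beta\varepsilon^8\xi_3^2+O(\varepsilon^{12}),\qquad\varphi'(t)=\varphi'(\bar t)+2\beta\varepsilon^4\xi_3+O(\varepsilon^8).$$
Substituting into (13), we obtain
$$\ell_\varepsilon(\theta(\eta,t))\longrightarrow P_2-2\xi_3P_1+\xi_3^2=\tfrac23R_0+(\xi_3-P_1)^2 .$$
This polynomial is not a sum of squares, because the substitution $\xi_3=P_1$ turns it into $\frac23R_0$. By Lemma 4.1 with weights $(1,1,4)$, the set $\mathcal S$ is not SDr. □

**Remark 4.1** By Proposition 4.1 and Theorem 4.1, polyhedrality of $\mathcal D$ is the weakest condition on $\mathcal D$ alone that guarantees an LMI characterization under (BCQ). Taking the unit disc for $\mathcal Z$ and $M=I_2$ gives a linear problem with two objectives and twelve shared parameters that has no LMI characterization. So the exceptional set in Corollary 3.1(iv) cannot be omitted.

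With three objectives, even a generic statement is false.

**Theorem 4.2** *There is an integer $N$ with the following property. Let $\mathcal Z$ be the product of $N$ unit balls of $\mathbb R^3$. For every $p\ge3$, there is a nonempty open set of matrices $M\in\mathbb R^{p\times3N}$ for which $\mathcal K(\mathcal Z,M)$ is not SDr.*

*Proof* Intersecting $\mathcal K(\mathcal Z,M)$ with $\{\alpha_i=0,\ i>3\}$ gives, up to zero entries, the multiplier set of the first three rows of $M$. So it suffices to treat $p=3$.

Identify $\Delta_3$ with a triangle $T\subset\mathbb R^2$ through $a=(\omega_1,\omega_2,1-\omega_1-\omega_2)$. Let $\|\cdot\|_{C^8}$ be the norm of $C^8(T)$, and let $\mathbb R[\omega]_8$ be the space of polynomials of degree at most eight.

Let $M=[M^{1}\cdots M^{N}]$ have invertible $3\times3$ blocks, and put $G_\nu:=M^\nu(M^\nu)^\top$. The worst scenario $z(a)$ is unique, with blocks $(M^\nu)^\top a/\sqrt{a^\top G_\nu a}$. Put $\theta(\omega):=(a,az(a)^\top)$, so that $\mathcal K(\mathcal Z,M)=\operatorname{co}\theta(T)$. Since the blocks of $M$ are invertible, every function in
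$$V_M:=\Big\{\sum_{\nu=1}^N\frac{a^\top Q_\nu a}{\sqrt{a^\top G_\nu a}}\ \Big|\ Q_\nu\text{ symmetric}\Big\}$$
equals $\ell\circ\theta$ for some linear $\ell$. If the function is nonnegative on $T$, then $\ell$ is nonnegative on $\mathcal K(\mathcal Z,M)$.

*Step 1: Approximation of polynomials.* We claim that for every $\delta>0$ there are $N$ and a nonempty open set of such matrices $M$, each admitting a linear map $\Lambda:\mathbb R[\omega]_8\to V_M$ with
$$\|\Lambda P-P\|_{C^8}\le\delta\|P\|_{C^8}\qquad\text{for all }P\in\mathbb R[\omega]_8.\tag{14}$$

Let $\overline V$ be the closed span in $C^8(T)$ of all functions $a^\top Qa/\sqrt{a^\top Ga}$ with $G\succ0$. Take $G=\mathbf 1\mathbf 1^\top+\tau G'$, where $G'\succ0$ and $\tau>0$ is small. Then $\overline V$ contains
$$\frac{a^\top Qa}{\sqrt{1+\tau a^\top G'a}}=\sum_{j\ge0}\binom{-1/2}{j}\tau^j(a^\top Qa)(a^\top G'a)^j,$$
and the series converges in $C^8(T)$. Subtract the first $j$ terms, divide by $\tau^j$, and let $\tau\downarrow0$. By induction, $(a^\top Qa)(a^\top G'a)^j\in\overline V$ for all $j$.

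This expression is polynomial in $G'$, so the conclusion extends to all symmetric $G'$. Polarization with $j=3$ shows that $\overline V$ contains every product of four quadratic forms. These products span the forms of degree eight, whose restrictions to $T$ make up $\mathbb R[\omega]_8$.

Approximating a basis of $\mathbb R[\omega]_8$ requires only finitely many matrices $G_1,\dots,G_N$. So (14) holds, with $\delta/2$ in place of $\delta$, for the matrix with blocks $M^\nu=G_\nu^{1/2}$. Keeping the matrices $Q_\nu$ fixed, we obtain (14) for all nearby $M$ by continuity.

*Step 2: Nonnegative elements of $V_M$.* For $\bar\omega\in\operatorname{int}T$, let $J\phi$ be the Taylor polynomial of $\phi$ of degree seven at $\bar\omega$. For $0<\varepsilon\le1$, put
$$P_\varepsilon(\omega):=\varepsilon^6R_0\Big(\frac{\omega-\bar\omega}\varepsilon\Big)+\|\omega-\bar\omega\|^8 .$$
There is a constant $c\ge1$, independent of $\bar\omega$ and $\varepsilon$, such that for all $\phi\in C^8(T)$ and $\omega\in T$,
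$$\|P_\varepsilon\|_{C^8}\le c,\qquad\|J\phi\|_{C^8}\le c\|\phi\|_{C^8},\qquad|(\phi-J\phi)(\omega)|\le c\|\phi\|_{C^8}\|\omega-\bar\omega\|^8 .$$

Apply Step 1 with $\delta=1/(2c^2)$. Fix $M$ in the resulting open set, and write $EP:=\Lambda P-P$. The operator $JE$ on $\mathbb R[\omega]_8$ has norm at most $1/2$. So there is a polynomial $\widetilde P\in\mathbb R[\omega]_8$ with
$$\widetilde P+JE\widetilde P=P_\varepsilon,\qquad\|\widetilde P\|_{C^8}\le2c .$$
Put $\phi_\varepsilon:=\Lambda\widetilde P\in V_M$. Then $\phi_\varepsilon-P_\varepsilon=E\widetilde P-JE\widetilde P$, and therefore
$$|\phi_\varepsilon(\omega)-P_\varepsilon(\omega)|\le2c^2\delta\|\omega-\bar\omega\|^8=\|\omega-\bar\omega\|^8 .$$
Consequently,
$$0\le\phi_\varepsilon(\omega)-\varepsilon^6R_0\Big(\frac{\omega-\bar\omega}\varepsilon\Big)\le2\|\omega-\bar\omega\|^8\qquad\text{on }T .$$
Thus $\phi_\varepsilon\ge0$ on $T$, and $\varepsilon^{-6}\phi_\varepsilon(\bar\omega+\varepsilon\xi)\to R_0(\xi)$ for every $\xi\in\mathbb R^2$. Lemma 4.1, with $\Omega=\operatorname{int}T$ and weights $(1,1)$, shows that $\mathcal K(\mathcal Z,M)$ is not SDr. □

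Finally, some rank restriction is needed even for a single ball.

**Proposition 4.2** *If $\mathcal Z$ is the Euclidean unit ball and $\operatorname{rank}M\ge5$, then $\mathcal K(\mathcal Z,M)$ is not SDr.*

*Proof* As in the preceding proof, we may restrict to five independent rows. Then $M$ has a right inverse $M^+$. The map $(\alpha,\Gamma)\mapsto\Gamma M^+$ sends the generators of $\mathcal K(\mathcal Z,M)$ to the matrices $aa^\top/\|M^\top a\|$ with $a\in\Delta_5$. The conic hull of the image is $\operatorname{co}\{aa^\top\mid a\in\mathbb R^5_+\}$, which is not SDr by Lemma 2.2(ii). □

## 5 Conclusions

We have extended the sum of squares characterization of Sun, Tan and Teo to objectives that share an affine parameter in a compact spectrahedron, under the basic constraint qualification. The conditions form a finite LMI system when the outcome set minus the orthant is polyhedral, and in the rank-two cases of Theorem 3.2. Over all shared spectrahedra, LMI characterizations in the sense of Sect. 4 always exist for one objective, exist generically but not always for two, and can fail on open sets of coefficients for three or more.

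Some questions are not settled here. For a single shared ellipsoid, ranks three and four lie between Propositions 3.1 and 4.2. For two objectives, the smallest dimension of a shared spectrahedron for which failure occurs lies between four and twelve. It would also be useful to bound the size of the LMIs in Theorem 3.2(b) beyond the ellipsoidal case.
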